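# A sharp size–tightness trade-off for SDP approximations of robust convex quadratic constraints over concentric ellipsoids

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust optimization; Intersection of ellipsoids; Semidefinite programming hierarchies; Safe approximations; Hardness of approximation

## Abstract

The best worst-case tightness factor of safe semidefinite programming (SDP) approximations of a robust convex quadratic constraint is determined asymptotically, for uncertainty sets that are intersections of $q$ concentric, possibly degenerate, ellipsoids. For fixed $0<\beta<1$ and dimensions at most $q$, the best factor at size $\exp(q^\beta)$ is $(1+o(1))\sqrt{2(1-\beta)\ln q}$, and Putinar's hierarchy attains it. In particular, no approximation of size $\exp(q^{o(1)})$ improves the leading constant of the classical first-level approximation. The lower bound uses a recent rank theorem of Pelleriti and Pokutta and needs no complexity assumption. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, the threshold $\sqrt{2\ln q}$ also holds for all polynomial-time algorithms, and the logarithmic approximation ratio for Boolean quadratic programming is optimal up to a constant factor.

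## 1. Introduction

We study the robust convex quadratic constraint

$$(RC)\qquad \|c+Cu\|\le 1\quad\text{for all } u\in\mathcal U,$$

where $\|\cdot\|$ is the Euclidean norm and the pair $(c,C)\in\mathbb R^p\times\mathbb R^{p\times s}$ depends affinely on the decision variables. The uncertainty set is an intersection of concentric ellipsoids,

$$\mathcal U=\{u\in\mathbb R^s:\ u^TB_lu\le 1,\ l=1,\dots,q\},\qquad B_l\succeq0. \tag{1}$$

Let $\mathcal F(\mathcal U)$ be the set of pairs satisfying $(RC)$. Following [3,5], we call $\mathcal Z$ a *safe approximation with tightness factor* $\vartheta$ if

$$\mathcal F(\vartheta\,\mathcal U)\subseteq\mathcal Z\subseteq\mathcal F(\mathcal U).$$

Such a set accepts only robust decisions, and it accepts every decision that withstands $\vartheta$ times the uncertainty. It is an *SDP approximation of size* $r$ if it is an affine image of an affine section of the cone of positive semidefinite $r\times r$ matrices. This description may depend on $\mathcal U$ in any way.

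For $q=1$, $(RC)$ has an exact SDP reformulation, while for general $q$ it is NP-hard [4]. The standard remedy is due to Nemirovski, Roos and Terlaky [24] and Ben-Tal, Nemirovski and Roos [5]. It has polynomial size and tightness factor $O(\sqrt{\ln q})$; see also [3]. Chieu, Jeyakumar and Li [8] used Putinar's theorem to construct convergent SDP hierarchies for hard robust polynomial problems over intersections of ellipsoids. Convergence leaves two questions open. How much does a given level gain over the standard remedy? Could another SDP of the same size, or another algorithm, do better?

The earlier lower bounds known to us answer these questions only in part.

- Gaps of the right logarithmic order are known for the basic relaxation [1,24]. For the sums-of-squares hierarchy, such gaps can be derived from [13].
- For arbitrary SDPs, lower bounds for constraint satisfaction and related combinatorial problems were proved in [19] and recently made exponential in [18,25]. The applications there concern constant factors.
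- For arbitrary algorithms, under quasi-polynomial reductions, maximizing a Euclidean norm over (1) is hard within some small power of $\ln q$ [28]. Boolean quadratic programming in $d$ variables is hard within a power of $\ln d$ [2], and Minzer and Zheng [22] raised this to $(\ln d)^{1-o(1)}$.

This paper answers both questions in the worst case, including the leading constant.

(a) Level $k\le q$ of Putinar's hierarchy has tightness factor $\sqrt{2\ln(2q/k)}+7$, in every dimension (Theorem 2.1).

(b) Let $0<\beta<1$ and $0<\alpha<\sqrt{1-\beta}$. For all large $q$ there is a set (1), with $p,s\le q$, for which every safe SDP approximation with tightness factor $\alpha\sqrt{2\ln q}$ has size greater than $\exp(q^\beta)$ (Theorem 3.1). This matches (a).

(c) Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm approximates $\max_{u\in\mathcal U}\|Cu\|^2$ within $(2-\eta)\ln q$, for any fixed $\eta>0$. Under the same assumption, Boolean quadratic programming is hard within $(1-\eta)\ln d$ (Theorem 4.1 and Corollary 4.1).

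Both lower bounds rest on one explicit polytope, cut out by $N$ slabs. It contains the coordinate vectors. Yet each of its points is the sum of a vector of polylogarithmic $\ell_1$-norm and a vector of Euclidean norm about $1/\sqrt{2\ln N}$.

We assume throughout that $\mathcal U$ is **bounded**, that is, $\sum_lB_l\succ0$. Individual matrices $B_l$ may be singular, so slabs $|a^Tu|\le1$ are allowed.

Section 2 analyses the hierarchy. Section 3 proves the lower bound for all SDP approximations, and Section 4 treats arbitrary algorithms. Section 5 lists some open problems.

## 2. Putinar's hierarchy & intersection of concentric ellipsoids

We first fix notation. We write $[n]=\{1,\dots,n\}$ and $\|C\|_{\mathcal U}=\max_{u\in\mathcal U}\|Cu\|$. The sums of squares of degree at most $d$ form the cone $\Sigma^2_d[u]$. For $k\ge1$, put

$$\mathcal M_k=\Big\{\sigma_0+\sum_{l=1}^q\sigma_l\,(1-u^TB_lu):\ \sigma_0\in\Sigma^2_{2k}[u],\ \sigma_1,\dots,\sigma_q\in\Sigma^2_{2k-2}[u]\Big\}.$$

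Level $k$ of the hierarchy is

$$\mathcal Z_k=\{(c,C):\ 1-\|c+Cu\|^2\in\mathcal M_k\}\subseteq\mathcal F(\mathcal U).$$

A pair lies in $\mathcal Z_k$ if and only if there is a matrix $Z\succeq(c,C)^T(c,C)$ with $1-(1,u^T)Z(1,u^T)^T\in\mathcal M_k$. Using a Schur complement and Gram matrices, we see that $\mathcal Z_k$ is an SDP approximation of size at most

$$p+s+1+(q+1)\binom{s+k}{k}. \tag{2}$$

The set $\mathcal Z_1$ is the classical approximation.

Call a linear functional $L$ on the polynomials of degree at most $2k$ *admissible* if $L(1)=1$ and $L\ge0$ on $\mathcal M_k$. Its second moment matrix $X=L(uu^T)$ satisfies

$$X\succeq0,\qquad \mathrm{Tr}(B_lX)\le1,\quad l\in[q]. \tag{3}$$

The cone $\mathcal M_k$ is closed because $\mathcal U$ has nonempty interior [21]. A functional that is nonnegative on $\mathcal M_k$ and vanishes at $1$ has zero second moments, because $\sum_lB_l\succ0$. By separation, therefore,

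$$\gamma-\|Cu\|^2\in\mathcal M_k\iff L(\|Cu\|^2)\le\gamma\ \text{ for every admissible } L. \tag{4}$$

We also need the following inequality. Our use of it is modelled on Gluskin's use of Šidák's inequality for slabs [14].

**Lemma 2.1** (*Gaussian correlation inequality* [27]). *If $G$ is a centred Gaussian vector and $K_1,\dots,K_q$ are closed convex sets symmetric about the origin, then $\mathbb P(G\in\bigcap_lK_l)\ge\prod_l\mathbb P(G\in K_l)$.*

**Theorem 2.1** (*Tightness of level $k$*). *For $1\le k\le q$, the set $\mathcal Z_k$ is a safe approximation with tightness factor $\sqrt{2\ln(2q/k)}+7$.*

**Proof.** Put $\lambda=1+\sqrt{2\ln(2q/k)}$.

*Step 1: linear forms.* Suppose that $|a^Tu|\le1$ on $\mathcal U$. If $X$ satisfies (3) and $a^TXa>0$, then $u=Xa/\sqrt{a^TXa}$ satisfies $uu^T\preceq X$. Hence $u\in\mathcal U$ and $a^TXa=(a^Tu)^2\le1$. By (4), $1-(a^Tu)^2\in\mathcal M_1$. The identities $2(1-h)=(1-h)^2+(1-h^2)$ and $1-h^{2k}=(1-h^2)\sum_{i=0}^{k-1}h^{2i}$ now give

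$$1-a^Tu\in\mathcal M_1,\qquad 1-(a^Tu)^{2k}\in\mathcal M_k. \tag{5}$$

*Step 2: the largest eigenvalues.* Suppose that $\|C\|_{\mathcal U}\le1$, and let $L$ be admissible at level $k$, with second moment matrix $X$. Adding zero rows to $C$, we may assume that $p\ge k$. Let $\mu_1\ge\dots\ge\mu_p\ge0$ be the eigenvalues of $CXC^T$. Let $\Pi$ be the orthogonal projector onto the span of the first $k$ eigenvectors, and put $\omega(u)=\|\Pi Cu\|^2$.

If $\theta$ is uniform on the unit sphere of the range of $\Pi$, then

$$\mathbb E\,(\theta^TCu)^{2k}=\omega(u)^k\prod_{i=0}^{k-1}\frac{2i+1}{k+2i}.$$

Since $\frac{2i+1}{k+2i}\ge\frac{i+1}{k+i}$, the product is at least $\binom{2k-1}{k}^{-1}\ge4^{-k}$. So (5) gives $L(\omega^k)\le4^k$.

For $t\ge0$, the polynomial

$$\omega^k-kt^{k-1}\omega+(k-1)t^k=(\omega-t)^2\sum_{i=0}^{k-2}(i+1)t^i\omega^{k-2-i}$$

belongs to $\Sigma^2_{2k}[u]$. Taking $t=L(\omega)$ shows that $L(\omega)^k\le L(\omega^k)$. Therefore

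$$\mu_1+\dots+\mu_k=L(\omega)\le4,\qquad \mu_i\le4/k\ \text{ for } i>k. \tag{6}$$

*Step 3: the remaining eigenvalues.* Let $G$ be a centred Gaussian vector with covariance $X$. Then $G^TB_lG$ is distributed as $\sum_i\nu_ig_i^2$, where the $g_i$ are independent standard normal variables, $\nu_i\ge0$ and $\sum_i\nu_i\le1$. For $0\le t<1/2$,

$$\mathbb E\,e^{tG^TB_lG}=\prod_i(1-2t\nu_i)^{-1/2}\le(1-2t)^{-1/2}.$$

Markov's inequality with $2t=1-\lambda^{-2}$ yields

$$\mathbb P(G^TB_lG>\lambda^2)\le\lambda e^{(1-\lambda^2)/2}\le e^{-(\lambda-1)^2/2}=\frac{k}{2q}.$$

By Lemma 2.1,

$$\mathbb P(\|CG\|\le\lambda)\ge\mathbb P(G\in\lambda\,\mathcal U)\ge\Big(1-\frac k{2q}\Big)^q\ge e^{-k}. \tag{7}$$

Put $T=\sum_{i>k}\mu_i$, and suppose that $T>\lambda^2$. The variable $\|CG\|^2$ is distributed as $\sum_i\mu_ig_i^2$. For $t\ge0$ we have $\mathbb E\,e^{-t\mu_ig_i^2}\le e^{-t\mu_i+t^2\mu_i^2}$, and $\sum_{i>k}\mu_i^2\le4T/k$ by (6). Dropping the first $k$ terms, we get

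$$\mathbb P(\|CG\|\le\lambda)\le\inf_{t\ge0}e^{-t(T-\lambda^2)+4t^2T/k}=\exp\Big(-\frac{k(T-\lambda^2)^2}{16T}\Big).$$

Comparison with (7) gives $T-\lambda^2\le4\sqrt T$. Thus $\sqrt T\le\lambda+4$ in all cases, and $L(\|Cu\|^2)\le T+4\le(\lambda+5)^2$. By (4),

$$\|C\|_{\mathcal U}\le1\ \Longrightarrow\ (\lambda+5)^2-\|Cu\|^2\in\mathcal M_k. \tag{8}$$

*Step 4: the nominal term.* Let $\vartheta=\lambda+6$, let $(c,C)\in\mathcal F(\vartheta\,\mathcal U)$, and put $\Delta=1-\|c\|^2$. Since $\mathcal U=-\mathcal U$,

$$\vartheta^2\|Cu\|^2+2\vartheta\,|c^TCu|\le\Delta\quad\text{for all } u\in\mathcal U.$$

If $\Delta=0$, then $C=0$ and $(c,C)\in\mathcal Z_k$. Otherwise, (8) and (5) show that $\mathcal M_k$ contains both

$$\Delta(\vartheta-1)^2/\vartheta^2-\|Cu\|^2\qquad\text{and}\qquad\Delta/\vartheta-2c^TCu.$$

Adding them and using $(\vartheta-1)^2+\vartheta\le\vartheta^2$, we obtain $1-\|c+Cu\|^2\in\mathcal M_k$. $\square$

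**Remark 2.1** (*Robust polynomial optimization*). Write $B_l=D_l^TD_l$. Then $-\|C\|_{\mathcal U}^2$ is the optimal value of

$$\min_x\ \{-\|Cx\|^2:\ w^TD_lx\le1\ \text{ for all } \|w\|\le1,\ l\in[q]\}.$$

After a redundant ball constraint is added, this is a regular robust polynomial problem in the sense of [8]. With $y=D_lx$, its $l$th constraint holds if and only if

$$W=\begin{pmatrix}tI&-y\\-y^T&2-t\end{pmatrix}\succeq0\quad\text{for some } t.$$

For $v_1=(y,1)$, $v_2=(y,t)$ and $v_3=((1-t)e_1,0)$, we have $\sum_iv_i^TWv_i=2(1-\|y\|^2)$. So (8) is also a matrix Putinar certificate, the type used in [8], with multipliers of degree at most $2k$.

## 3. Arbitrary SDP approximations & a matching lower bound

In this section we show that no SDP approximation has an asymptotically better worst-case trade-off. We begin with the results that we quote.

A random string of signs is *$t$-wise uniform* if its restriction to any set of at most $t$ coordinates is uniformly distributed. The *psd rank* of a nonnegative matrix $M$ is the least $r$ such that $M_{ij}=\mathrm{Tr}(X_iY_j)$ for positive semidefinite $r\times r$ matrices $X_i,Y_j$. Suppose that $\mathcal Z$ has size $r$, that $z_i\in\mathcal Z$, and that the affine functions $f_j$ are nonnegative on $\mathcal Z$. The factorization theorem ([15]; see also [25, Theorem 2.4]) states that the matrix $(f_j(z_i))$ then has psd rank at most $r+1$.

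**Lemma 3.1** (*Pelleriti and Pokutta* [25, Main Theorem 1 and Example 1.2]). *There are absolute constants $c_1,c_2>0$ with the following property. Let $d\ge1$ and $0<\eta\le1$, and suppose that the uniform distributions on $\Phi,\Psi\subseteq\{\pm1\}^m$ are both $2d$-wise uniform. If the matrix*

$$M_{\varphi\psi}=\frac12-\frac{\varphi^T\psi}{2m}-\eta,\qquad\varphi\in\Phi,\ \psi\in\Psi,$$

*is nonnegative, then $c_2(\mathrm{rank}_{\rm psd}M)^2\ge\eta\exp(c_1d\,\eta^{3/2})$.*

**Lemma 3.2** (*Bounded independence and halfspaces* [9]). *For every $\varepsilon>0$ there is an integer $t$ such that, for every $K$, the probability of any halfspace under any $t$-wise uniform distribution on $\{\pm1\}^K$ is within $\varepsilon$ of its probability under the uniform distribution.*

Our uncertainty sets are products of copies of the polytope constructed next. For random sign vectors, inclusions like (9) are known up to unspecified constant factors [20]. We need the sharp constant and a deterministic construction. The unit balls of $\ell_1^K$ and $\ell_2^K$ are denoted by $\mathbb B_1$ and $\mathbb B_2$.

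**Proposition 3.1** (*The basic polytope*). *Fix $\eta>0$ and $\kappa\ge1$. For all sufficiently large $N$ and all $2\le K\le(\ln N)^\kappa$, one can compute vectors $a_1,\dots,a_N\in\{\pm1\}^K$ in time polynomial in $N$, such that $P=\{x:|a_i^Tx|\le1,\ i\in[N]\}$ satisfies $\mathbb B_1\subseteq P\subseteq\mathbb B_2$ and*

$$P\subseteq(\ln N)^2\,\mathbb B_1+\frac{1+\eta}{\sqrt{2\ln N}}\,\mathbb B_2. \tag{9}$$

**Proof.** Let $\lambda\ge2$ be a constant, to be chosen in terms of $\eta$. Let $\rho$ be the probability that a standard normal variable exceeds $\lambda$, and put

$$J=\lceil2\lambda/\rho\rceil,\qquad b=\Big\lfloor\frac{(1-1/\lambda)\ln N}{\ln(2J)}\Big\rfloor,\qquad\tau=\frac{\rho}{5\lambda^2b}.$$

*Construction.* Take $t\ge2$ from Lemma 3.2 with $\varepsilon=\rho/8$. Polynomials of degree less than $t$ over a field of characteristic two give a $t$-wise uniform multiset $\Xi\subseteq\{\pm1\}^K$ of size at most $(2K)^t$.

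Encode $[K]$ by binary strings of length $\lceil\log_2K\rceil$. Let $\mathcal H$ be the family of maps $h:[K]\to\mathbb Z_b$ that are affine functions of these bits. For uniform $h\in\mathcal H$, the values $h(\ell)$ are uniform and pairwise independent.

Choose $h\in\mathcal H$ and $\xi_1,\dots,\xi_J\in\Xi$. On each of the $b$ classes $h^{-1}(i)$, separately, copy one of the vectors $\pm\xi_1,\dots,\pm\xi_J$. List all sign vectors obtained in this way. Their number is at most

$$b^{1+\lceil\log_2K\rceil}(2K)^{tJ}(2J)^b\le e^{O((\ln\ln N)^2)}N^{1-1/\lambda}\le N,$$

and we repeat vectors to obtain exactly $N$. Clearly $\mathbb B_1\subseteq P$. Every $\xi\in\Xi$ is on the list, so $\|x\|^2=\mathbb E_\xi(\xi^Tx)^2\le1$ for $x\in P$.

*Decomposition.* Let $x\in P$. Write $x=x'+x''$, where $x'$ keeps the coordinates of absolute value greater than $\tau$. Then $\|x'\|_1\le\|x\|^2/\tau\le(\ln N)^2$ for large $N$. It remains to bound $\|x''\|$.

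Fix $h$. Put $Z_i(\xi)=\sum_{h(\ell)=i}\xi(\ell)x_\ell$, and split $Z_i=Z_i'+Z_i''$ according to $x=x'+x''$. Let $\sigma_i$ be the Euclidean norm of $x''$ on $h^{-1}(i)$. By the construction of the list,

$$\sum_{i\in\mathbb Z_b}\max_{j\in[J]}|Z_i(\xi_j)|\le1\quad\text{for all }\xi_1,\dots,\xi_J\in\Xi. \tag{10}$$

Suppose that $\sigma_i\ge4\tau/\rho$, and first let $\xi$ be uniform on $\{\pm1\}^K$. The Berry–Esseen theorem gives

$$\mathbb P(Z_i''>\lambda\sigma_i)\ge\rho-\tau/\sigma_i\ge3\rho/4.$$

The variable $Z_i''$ is symmetric and independent of $Z_i'$. Conditioning on the sign of $Z_i'$ therefore gives $\mathbb P(|Z_i|>\lambda\sigma_i)\ge3\rho/4$. This event is a disjoint union of two halfspaces, so its probability under $\Xi$ is at least $\rho/2$.

Now draw $\xi_1,\dots,\xi_J$ independently from $\Xi$. Since $(1-\rho/2)^J\le e^{-\lambda}$,

$$\mathbb E\max_j|Z_i(\xi_j)|\ge(1-e^{-\lambda})\,\lambda\,(\sigma_i-4\tau/\rho). \tag{11}$$

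This inequality is trivial when $\sigma_i<4\tau/\rho$, so it holds for every $i$.

Next let $h$ be uniform in $\mathcal H$, and assume that $x''\ne0$. The variable $\sigma_i^2$ has mean $\mu=\|x''\|^2/b$ and variance at most $\tau^2\mu$. Hence $\mathbb E|\sigma_i-\sqrt\mu|\le\mathbb E|\sigma_i^2-\mu|/\sqrt\mu\le\tau$. Averaging (10) and using (11), we get

$$1\ge(1-e^{-\lambda})\,\lambda\,\big(\sqrt b\,\|x''\|-5b\tau/\rho\big),$$

that is,

$$\lambda\sqrt b\,\|x''\|\le(1-e^{-\lambda})^{-1}+\lambda^{-1}.$$

As $N\to\infty$, the ratio $\lambda^2b/(2\ln N)$ tends to $(1-1/\lambda)\lambda^2/(2\ln(2J))$. This number tends to $1$ as $\lambda\to\infty$, because $\ln(1/\rho)\sim\lambda^2/2$. Choosing first $\lambda$ and then $N$ large gives $\|x''\|\le(1+\eta)/\sqrt{2\ln N}$. $\square$

For a finite set $V$, call $x=(x_v)_{v\in V}\in(\mathbb R^K)^V$ a *labelling* if every $x_v$ is a signed coordinate vector. The next lemma is the form in which we use Proposition 3.1. Splitting blocks into large and small coordinates is also central to the constant-factor hardness results of [6,16].

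**Lemma 3.3.** *Fix $\eta>0$ and $\kappa\ge1$, let $N$ be sufficiently large, and let $2\le K\le(\ln N)^\kappa$. Let $P$ be given by Proposition 3.1 with $\eta/2$ in place of $\eta$. Then $\mathcal U=P^V$ is a bounded intersection of $|V|N$ slabs that contains all labellings. Suppose that a linear map $C$ satisfies*

(i) $\|Cx\|\le\max_v\|x_v\|$ *for all $x$;*

(ii) $\|Cx\|\le(\ln N)^{-3}$ *for all labellings $x$.*

*Then $\|C\|_{\mathcal U}\le(1+\eta)/\sqrt{2\ln N}$.*

**Proof.** The convex hull of the labellings is $\mathbb B_1^V$, so (ii) holds on that set. Applying (9) in every block gives

$$\|C\|_{\mathcal U}\le\frac1{\ln N}+\frac{1+\eta/2}{\sqrt{2\ln N}},$$

which implies the claim for large $N$. $\square$

To apply Lemma 3.1 we need strings with high independence that are compatible with labellings. Let $K=2^e$, and identify $[K]$ with $\mathbb F_2^e$. Given permutations $\pi_z$ of $[n]$, one for each $z\in\mathbb F_2^e$, let $\Psi\subseteq\{\pm1\}^{[n]\times\mathbb F_2^e}$ consist of the strings

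$$\psi(v,z)=\epsilon_v\,(-1)^{\ell_v\cdot z}\,g_{\pi_z(v)},\qquad\epsilon,g\in\{\pm1\}^n,\quad\ell_1,\dots,\ell_n\in\mathbb F_2^e. \tag{12}$$

Under coordinatewise multiplication, $\Psi$ is a group of order at most $(4K)^n$. Uniform parameters in (12) give a uniform element of $\Psi$. The next proof is the usual counting argument for sparse random graphs.

**Lemma 3.4.** *The permutations can be chosen so that the uniform distribution on $\Psi$ is $\lfloor n/(9K)^4\rfloor$-wise uniform.*

**Proof.** Regard $(v,z)$ as an edge joining the left vertex $v$ to the right vertex $\pi_z(v)$. Let $S$ be a set of $j\ge1$ edges with $\mathbb E\prod_{(v,z)\in S}\psi(v,z)\ne0$. Every vertex then has even degree in $S$, and at each left vertex the indices $z$ sum to zero. These indices are distinct, so a nonzero left degree is at least four. Thus $S$ meets at most $j/4$ left vertices and at most $j/2$ right vertices.

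Choose the permutations independently and uniformly. Any $j$ given edges all end in a given set of $\lfloor j/2\rfloor$ right vertices with probability at most $(j/(2n))^j$. For $j\le n/(9K)^4$, a set $S$ as above therefore exists with probability at most

$$\binom n{\lfloor j/4\rfloor}\binom n{\lfloor j/2\rfloor}\binom{K\lfloor j/4\rfloor}{j}\Big(\frac j{2n}\Big)^j\le\Big(\frac{4\mathrm e\,n}{j}\Big)^{3j/4}K^j\Big(\frac j{2n}\Big)^j\le\big(3K(j/n)^{1/4}\big)^j\le3^{-j}.$$

The sum over $j\ge1$ is less than one. So for some choice of permutations, all nonempty products of at most $n/(9K)^4$ distinct coordinates have mean zero. $\square$

**Theorem 3.1** (*Lower bound for all SDP approximations*). *Let $0<\beta<1$ and $0<\alpha<\sqrt{1-\beta}$. For every sufficiently large $q$, there are $p,s\le q$ and a bounded set*

$$\mathcal U=\{u\in\mathbb R^s:\ |a_l^Tu|\le1,\ l\in[q]\},\qquad a_l\in\{0,\pm1\}^s,$$

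*such that every safe SDP approximation of $(RC)$ with tightness factor $\alpha\sqrt{2\ln q}$ has size greater than $\exp(q^\beta)$.*

**Proof.** Choose $\beta'\in(\beta,1)$ and $\eta\in(0,1/2)$ with

$$\alpha(1+\eta)<(1-2\eta)\sqrt{1-\beta'}. \tag{13}$$

Put $n=\lceil q^{\beta'}\rceil$ and $N=\lfloor q/n\rfloor$. Let $K=2^e$ satisfy $(\ln N)^{13}\le K<2(\ln N)^{13}$. Take $\mathcal U=P^{[n]}$ from Lemma 3.3, repeating inequalities to obtain exactly $q$. Put $p=n$ and $s=nK$; both are at most $q$ for large $q$. Take $\Psi$ from Lemma 3.4.

*Step 1: a family of matrices.* For $x\in(\mathbb R^K)^n$, put $\hat x_v(z)=\sum_\ell x_v(\ell)(-1)^{\ell\cdot z}$. For $\varphi\in\{\pm1\}^{nK}$, define $C_\varphi\in\mathbb R^{p\times s}$ by

$$(C_\varphi x)_w=\frac1{K\sqrt n}\sum_{(v,z):\ \pi_z(v)=w}\varphi(v,z)\,\hat x_v(z),\qquad w\in[n].$$

Each sum has $K$ terms. By the Cauchy–Schwarz inequality and Parseval's identity,

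$$\|C_\varphi x\|^2\le\frac1{nK}\sum_{v,z}\hat x_v(z)^2=\frac1n\sum_v\|x_v\|^2.$$

So condition (i) of Lemma 3.3 holds. If $x$ is the labelling $x_v=\epsilon_ve_{\ell_v}$, if $g\in\{\pm1\}^n$, and if $\psi$ is the string (12), then

$$\frac{g^TC_\varphi x}{\sqrt n}=\frac{\varphi^T\psi}{nK}. \tag{14}$$

*Step 2: a coset of matrices with small norm.* For a uniformly random sign string $\varphi_0$, the sub-Gaussian maximal inequality gives $\mathbb E\max_{\psi\in\Psi}\varphi_0^T\psi\le\sqrt{2nK\ln|\Psi|}$. Fix a string $\varphi_0$ whose maximum is at most this bound, and let $\Phi$ be the coset $\varphi_0\Psi$. Since $\Psi$ is a group,

$$\frac{\varphi^T\psi}{nK}\le\sqrt{\frac{2\ln(4K)}K}\le(\ln N)^{-6}\qquad\text{for all }\varphi\in\Phi,\ \psi\in\Psi.$$

Let $\varphi\in\Phi$ and let $x$ be a labelling. The entries of $C_\varphi x$ have absolute value at most $1/\sqrt n$. Taking $g$ to be their signs and using (14), we obtain

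$$\|C_\varphi x\|^2\le\frac{g^TC_\varphi x}{\sqrt n}\le(\ln N)^{-6}.$$

This is condition (ii). Hence $\|C_\varphi\|_{\mathcal U}\le(1+\eta)/\sqrt{2\ln N}$ for all $\varphi\in\Phi$.

*Step 3: the slack matrix.* Let $\mathcal Z$ be a safe SDP approximation of size $r$ with tightness factor $\vartheta=\alpha\sqrt{2\ln q}$. Since $\ln N/\ln q\to1-\beta'$, (13) gives $\vartheta\|C_\varphi\|_{\mathcal U}\le1-2\eta$ for large $q$. Therefore

$$\big(0,\ C_\varphi/(1-2\eta)\big)\in\mathcal F(\vartheta\,\mathcal U)\subseteq\mathcal Z\qquad\text{for all }\varphi\in\Phi.$$

For each $\psi\in\Psi$, choose a labelling $x$ and signs $g$ that produce it. Since $x\in\mathcal U$ and $\mathcal Z$ is safe, the affine function $(c,C)\mapsto1-g^T(c+Cx)/\sqrt n$ is nonnegative on $\mathcal Z$. By (14), its value at the point indexed by $\varphi$ is

$$1-\frac{\varphi^T\psi}{(1-2\eta)nK}=\frac2{1-2\eta}\Big(\frac12-\frac{\varphi^T\psi}{2nK}-\eta\Big).$$

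So the matrix of Lemma 3.1, with $m=nK$, is nonnegative and has psd rank at most $r+1$. Both $\Psi$ and its coset $\Phi$ are $2d$-wise uniform for $d=\lfloor n/(2(9K)^4)\rfloor=q^{\beta'-o(1)}$. Consequently,

$$c_2(r+1)^2\ge\eta\exp\big(c_1\eta^{3/2}q^{\beta'-o(1)}\big).$$

Since $\beta'>\beta$, we get $r>\exp(q^\beta)$ for large $q$. $\square$

Let $\vartheta^*(q,r)$ be the infimum of the numbers $\vartheta$ such that, for all $p,s\le q$ and every bounded set (1), $(RC)$ has a safe SDP approximation of size at most $r$ with tightness factor $\vartheta$.

**Corollary 3.1** (*Sharp trade-off*). *For every $0<\beta<1$,*

$$\lim_{q\to\infty}\frac{\vartheta^*\big(q,\exp(q^\beta)\big)}{\sqrt{2\ln q}}=\sqrt{1-\beta}.$$

*If $q^3\le r(q)\le\exp(q^{o(1)})$, then $\vartheta^*(q,r(q))=(1+o(1))\sqrt{2\ln q}$, and $\mathcal Z_1$ attains this factor.*

**Proof.** Theorem 3.1 gives the lower bound in the first assertion. For the upper bound, apply Theorem 2.1 with $k=\lfloor q^\beta/(2\ln q)\rfloor$. For large $q$, the size (2) is at most $(q+1)^{k+2}\le\exp(q^\beta)$, and $\ln(2q/k)=(1-\beta+o(1))\ln q$. For the second assertion, use Theorem 2.1 with $k=1$ and Theorem 3.1 with $\beta$ arbitrarily small. $\square$

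## 4. Polynomial-time algorithms & the same threshold

Theorem 3.1 does not cover methods that treat each matrix $C$ separately, such as cutting-plane methods with an approximate worst-case oracle. In this section we show that such methods meet the same threshold, under a standard complexity assumption.

A *parity system* is a list of equations $y_{w_1}y_{w_2}y_{w_3}=\pm1$, each in three distinct $\{\pm1\}$-valued variables. We quote two results.

**Lemma 4.1** (*Hardness of parity systems* [10,17,23]). *There are a constant $\gamma>0$ and a deterministic polynomial-time reduction from 3SAT to parity systems with the following property for formulas of large length $n$. If the formula is satisfiable, some assignment violates at most a fraction $(\ln\ln n)^{-2}$ of the equations. Otherwise, every assignment violates at least a fraction $\gamma$.*

This is Håstad's reduction [17] with noise $\varepsilon$ of order $(\ln\ln n)^{-2}$. It is applied to the projection games of [23], repeated a constant number of times as in [10]. These games have polynomial size, soundness a small multiple of $\varepsilon$, and alphabet size $\exp(O(\varepsilon^{-1/4}))=(\ln n)^{o(1)}$. The resulting system therefore has polynomial size.

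In the *equation–variable game*, a verifier picks a uniform equation and a uniform variable in it. One player receives the equation and returns a solution of it. The other receives the variable and returns a sign. They win if their answers agree.

**Lemma 4.2** (*Parallel repetition* [26]). *For every $\gamma>0$ there is $\delta\in(0,1)$ with the following property. If every assignment violates at least a fraction $\gamma$ of a parity system, then for every $i$ the players win all of $i$ independent parallel copies of its equation–variable game with probability at most $\delta^i$.*

Two devices in the next proof have precedents. Blank questions appear in the games of Feige and Kilian [12]. Making the local gadget account for almost all of $\ln q$ follows Feige's proof of the set cover threshold [11].

**Theorem 4.1** (*Gap reduction*). *Fix $0<\eta<1$. A 3SAT formula of large length $n$ can be transformed, in deterministic time $n^{O(\log\log n)}$, into a matrix $A\in\{0,\pm1\}^{q\times s}$ and a rational $s\times s$ matrix $C$ of spectral norm at most one. Here $q\ge n$, $s\le q^\eta$, the set $\mathcal U=\{u:\|Au\|_\infty\le1\}$ lies in $[-1,1]^s$, and*

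(a) *if the formula is satisfiable, then $\|C\|_{\mathcal U}\ge1-\eta$;*

(b) *otherwise, $\|C\|_{\mathcal U}\le(1+\eta)/\sqrt{2\ln q}$.*

**Proof.** Apply Lemma 4.1. By repeating the whole system, we may assume that it has $m$ equations with $n\le m\le n^{O(1)}$. Take $\delta$ from Lemma 4.2, and let $R=O(\ln\ln n)$ be an even integer with

$$\Big(\frac{1+\delta}2\Big)^{R/2}\le(\ln n)^{-6}. \tag{15}$$

*Step 1: the uncertainty set.* Let $V$ be the set of $R$-tuples of equations, and put $K=4^R$. Fix an integer $D$ with $2/(D+1)\le\eta$ and $(1+\eta/2)\sqrt{1+1/D}\le1+\eta$. Put $N=|V|^D$. For large $n$ we have $\ln n\le\ln N\le(\ln n)^2$, so $K$ is at most a fixed power of $\ln N$.

Let $\mathcal U=P^V$ be given by Lemma 3.3 with $\eta/2$ in place of $\eta$. Then $q=|V|^{D+1}$ and $s=|V|K\le|V|^2\le q^\eta$. Moreover, $\mathcal U\subseteq[-1,1]^s$ because $P\subseteq\mathbb B_2$.

*Step 2: the matrix $C$.* For an equation $E$, let $w(E,1),w(E,2),w(E,3)$ be its variables, and let $w(E,0)=*$ be a blank symbol. Write each solution of $E$ as $(\ell_0,\ell_1,\ell_2,\ell_3)$ with $\ell_0=1$. The four solutions are mutually orthogonal.

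For $v=(E_1,\dots,E_R)\in V$, index the coordinates of $x_v$ by the $K$ tuples $\ell=(\ell^1,\dots,\ell^R)$ in which $\ell^t$ solves $E_t$. For $j\in\{0,1,2,3\}^R$, put

$$\chi_\ell(j)=\prod_{t=1}^R\ell^t_{j_t},\qquad\hat x_v(j)=\sum_\ell x_v(\ell)\chi_\ell(j),\qquad z(v,j)=\big(w(E_t,j_t)\big)_{t\in[R]}.$$

Let $(v,j)$ be uniform among its $s$ possible values. Define $Cx$ to be the vector of values of $s^{-1/2}\,\mathbb E[\hat x_v(j)\mid z]$, indexed by $(v,j)$. The matrix $C$ is rational because $s=(4m)^R$ is a square. Both $A$ and $C$ are computable in time $n^{O(R)}$. We have

$$\|Cx\|=\max\big\{\mathbb E[\hat x_v(j)\,g(z)]:\ \mathbb E\,g(z)^2=1\big\}. \tag{16}$$

For each $v$ the functions $\chi_\ell$ are orthonormal, so

$$\|Cx\|^2\le\mathbb E\,\hat x_v(j)^2=\mathbb E_v\|x_v\|^2.$$

This proves the spectral norm bound and condition (i) of Lemma 3.3.

*Step 3: satisfiable formulas.* Let $y$ violate at most a fraction $(\ln\ln n)^{-2}$ of the equations, and put $y_*=1$. If $y$ satisfies all equations in $v$, let $x_v$ be the coordinate vector of the corresponding tuple of solutions. Otherwise, let $x_v=0$. Then $x\in\mathcal U$. Taking $g(z)=\prod_ty_{z_t}$ in (16) gives

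$$\|Cx\|\ge\mathbb P(x_v\ne0)\ge1-R(\ln\ln n)^{-2}\ge1-\eta.$$

*Step 4: unsatisfiable formulas.* Let $x_v=\pm e_{\ell(v)}$ be a labelling, and let $\mathbb E\,g(z)^2=1$. We generate the uniform index $j$ in stages. Choose $i\in\{1,2,3\}^R$ and $I\subseteq[R]$ uniformly and independently, and then choose $S\subseteq I$ uniformly. Put $j_t=0$ for $t\in S$ and $j_t=i_t$ otherwise. Each $t$ lies in $S$ independently with probability $1/4$, so $j$ is uniform.

Let $w=(w(E_t,i_t))_{t\in[R]}$, and let $w^S$ be obtained from $w$ by replacing the entries in $S$ with blanks. Then $z=w^S$. For $a\in\{\pm1\}^I$, define

$$G_{w,I}(a)=\mathbb E_{S\subseteq I}\Big[g(w^S)\prod_{t\in S}a_t\Big],\qquad\nu_{w,I}=\sum_aG_{w,I}(a)^2.$$

By Parseval's identity, $\nu_{w,I}=\mathbb E_{S\subseteq I}\,g(w^S)^2$, and hence $\mathbb E\,\nu_{w,I}=1$.

Let $a^*=(\ell(v)^t_{i_t})_{t\in I}$. Since $\chi_{\ell(v)}(j)=\chi_{\ell(v)}(i)\prod_{t\in S}a^*_t$, averaging over $S$ and applying the Cauchy–Schwarz inequality gives

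$$\big|\mathbb E[\hat x_v(j)g(z)]\big|\le\mathbb E\,|G_{w,I}(a^*)|\le\Big(\mathbb E\,\frac{G_{w,I}(a^*)^2}{\nu_{w,I}}\Big)^{1/2}, \tag{17}$$

where $0/0$ is read as $0$.

Condition on $I$ and on the pairs $(E_t,i_t)$ with $t\notin I$. The remaining pairs form $|I|$ independent copies of the equation–variable game. The first player knows $v$ and answers $(\ell(v)^t)_{t\in I}$. The second knows $w$ and answers $a$ with probability $G_{w,I}(a)^2/\nu_{w,I}$, or arbitrarily if $\nu_{w,I}=0$. They win all copies when $a=a^*$.

Randomization does not increase the value of a game. By Lemma 4.2, the last expectation in (17) is therefore at most $\mathbb E\,\delta^{|I|}=((1+\delta)/2)^R$. Now (15) and (16) give

$$\|Cx\|\le(\ln n)^{-6}\le(\ln N)^{-3},$$

which is condition (ii) of Lemma 3.3. Since $\ln q=(1+1/D)\ln N$, that lemma yields

$$\|C\|_{\mathcal U}\le\frac{1+\eta/2}{\sqrt{2\ln N}}\le\frac{1+\eta}{\sqrt{2\ln q}}.\qquad\square$$

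**Corollary 4.1** (*Approximation thresholds*). *Suppose that $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, and fix $0<\eta<1$. No polynomial-time algorithm achieves any of the following guarantees for all large $q$ or $d$:*

(i) *approximating $\|C\|_{\mathcal U}^2$ within the factor $(2-\eta)\ln q$, even when $\mathcal U$ is an intersection of $q$ slabs;*

(ii) *approximating the maximum of a quadratic form on $[-1,1]^d$ within $(2-\eta)\ln d$;*

(iii) *approximating the maximum of a quadratic form with zero diagonal on $\{\pm1\}^d$ within $(1-\eta)\ln d$.*

**Proof.** Apply Theorem 4.1 with a parameter $\eta'$ much smaller than $\eta$. Part (i) is immediate.

For (ii), consider $Q(u,y)=\|Cu\|^2-\|y-Au\|^2$ on $[-1,1]^{s+q}$, and put $\omega=\|C\|_{\mathcal U}^2$. Taking $u\in\mathcal U$ and $y=Au$ shows that $\max Q\ge\omega$. Conversely, for a point of the box with $\tau=\|y-Au\|$, we have $u\in(1+\tau)\,\mathcal U$. If $\omega<1$, it follows that

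$$Q(u,y)\le(1+\tau)^2\omega-\tau^2\le\frac{\omega}{1-\omega}.$$

So the gap is preserved up to a factor $1+o(1)$, in dimension $s+q\le2q$.

For (iii), note that $\sum_i|Q_{ii}|\le s+qs+q\le3qs$. Replace each variable by the average of $M=3qs\lceil\ln q\rceil^2$ new variables in $[-1,1]$, and delete the diagonal of the resulting form. The maximum changes by at most $\sum_i|Q_{ii}|/M\le(\ln q)^{-2}$. The new form is multilinear, so it attains its maximum at a sign vector. Its dimension is $d=(s+q)M\le q^{2+2\eta'}$. The gap is thus at least $(2-O(\eta'))\ln q\ge(1-O(\eta'))\ln d$. $\square$

**Remark 4.1** (*Sharpness*). The constant $2$ in (i) is optimal by Theorem 2.1 with $k=1$. The constant $2$ in (ii) is optimal by the bound $2\ln(2d)$ of [24]. Part (iii) matches the $O(\ln d)$ guarantee of [7,24] up to a constant factor. By Remark 2.1, part (i) also applies to the robust polynomial problems of [8], already with a concave quadratic objective, $q$ uncertain linear constraints and a redundant ball constraint.

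## 5. Conclusion and future work

For robust convex quadratic constraints over $q$ concentric ellipsoids, in dimensions at most $q$, Putinar's hierarchy has the asymptotically best worst-case tightness factor among all SDP approximations of size $\exp(q^\beta)$, $0<\beta<1$. Multiplying the classical factor $\sqrt{2\ln q}$ by a fixed $\alpha\in(0,1)$ requires size $\exp(q^{1-\alpha^2+o(1)})$, and this size suffices.

Three questions remain open here. The first is whether Theorem 4.1 can be obtained by a polynomial-time reduction, so that $\mathrm P\ne\mathrm{NP}$ would suffice. The second is the exact constant in Corollary 4.1(iii). The third is the trade-off for the general convex quadratic uncertainty sets of [8], whose ellipsoids need not share a centre. Our lower bounds apply to that larger class, but the proof of Theorem 2.1 depends on symmetry.
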